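# A Short Proof of the Minimax Lower Bounds for MMD, HSIC and KSD

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximum mean discrepancy (MMD), the Hilbert–Schmidt independence criterion (HSIC) and the kernel Stein discrepancy (KSD) are standard tools for comparing distributions. Cribeiro-Ramallo, Kalinke and Szabó recently showed, on general topological spaces and for possibly unbounded kernels, that none of them can be estimated faster than at rate $n^{-1/2}$. We derive their three theorems and two corollaries from one elementary fact: a functional that takes different values at two distributions cannot be estimated faster than $n^{-1/2}$ on their mixtures. The proof is self-contained and needs no perturbation function, no Kullback–Leibler divergence and no formula for the discrepancy of an adversarial pair. The bounds hold under weaker assumptions, for every sample size, and with explicit constants.

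**Keywords:** maximum mean discrepancy, Hilbert–Schmidt independence criterion, kernel Stein discrepancy, minimax lower bound, mixtures

## 1. Introduction

The kernel mean embedding represents a probability measure by an element of a Hilbert space (Smola et al., 2007). The distance between two such elements is the MMD (Gretton et al., 2012). Comparing a joint distribution with the product of its marginals gives HSIC (Gretton et al., 2005). Choosing the kernel so that a known target is embedded at the origin gives KSD (Chwialkowski et al., 2016; Liu et al., 2016). Under boundedness or tail conditions these quantities can be estimated at rate $n^{-1/2}$, or $n^{-1/2}+m^{-1/2}$ for two samples (Smola et al., 2007; Gretton et al., 2012; Kalinke et al., 2025).

Lower bounds of the same order were first proved on $\mathbb R^d$ for radial or translation-invariant kernels (Tolstikhin et al., 2016, 2017; Kalinke and Szabó, 2024). On general topological spaces they are due to Cribeiro-Ramallo et al. (2026a) for KSD, and to Cribeiro-Ramallo et al. (2026b), cited below as CKS, for MMD and HSIC.

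CKS treat all three discrepancies by perturbing a base measure with a bounded continuous function. They check that the perturbed measures are admissible and distinct, compute their embeddings and marginals, bound their Kullback–Leibler divergence, and invoke Le Cam's theorem. This takes eight auxiliary lemmas and five external statements.

We show that it is enough to compare the functional at two fixed distributions. Our **contributions** are the following.

1. We give a short proof that every non-constant functional on a convex class of distributions obeys an $n^{-1/2}$ lower bound (Lemma 1).
2. We deduce the five lower bounds of CKS, each in a few lines: those for MMD, HSIC, KSD, the mean embedding and the centered cross-covariance operator.

The ingredients of Lemma 1 are classical. They are the two-point comparison of Le Cam (1973), the angle between square roots of probability vectors (Bhattacharyya, 1943), and the telescoping step often called a hybrid argument. In the language of Donoho and Liu (1991), the lemma reflects that the Hellinger modulus of continuity is at least linear. Polyanskiy and Wu (2021, Proposition 3) state this for *affine* functionals, and telescoping makes affinity unnecessary. Measures supported on two points were used for the mean embedding by Tolstikhin et al. (2017, Theorem 1). We claim no novelty for these ingredients, only for the resulting proof of the theorems of CKS.

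Section 2 fixes notation and Section 3 states the results. Appendix A contains the proofs, and Appendix B proves the one inequality on which they rest.

## 2. Notations

**General:** We write $[d]=\{1,\dots,d\}$, and $\|\cdot\|_2$ for the Euclidean norm. A topological space $\mathcal X$ carries its Borel $\sigma$-algebra. We call $\mathcal X$ *non-trivial* if it has a Borel set other than $\emptyset$ and $\mathcal X$.

**Probability:** The set of probability measures on $\mathcal X$ is $\mathcal M_1^+(\mathcal X)$, the Dirac measure at $x$ is $\delta_x$, and $\mathbb P^n$ is the $n$-fold product of $\mathbb P$. Thus $\mathcal X$ is non-trivial if and only if $\delta_x\ne\delta_y$ for some $x,y\in\mathcal X$. The *segment* between two probability measures is
$$[\mathbb Q_0,\mathbb Q_1]=\{(1-t)\mathbb Q_0+t\mathbb Q_1:\ 0\le t\le1\}.$$
An estimator $\hat F_n$ with values in a normed space is a measurable map from $\mathcal X^n$ to that space. A two-sample estimator $\hat F_{n,m}$ is defined likewise on $\mathcal X^n\times\mathcal X^m$.

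**Maximum mean discrepancy:** Let $K$ be a Borel-measurable kernel on $\mathcal X$ with reproducing kernel Hilbert space $\mathcal H_K$. The class
$$\mathcal P_1(K;\mathcal X)=\Big\{\mathbb P\in\mathcal M_1^+(\mathcal X):\ \int\sqrt{K(x,x)}\,\mathrm d\mathbb P(x)<\infty\Big\}$$
is convex and contains every Dirac measure. On this class, the mean embedding and the MMD are
$$\mu_K(\mathbb P)=\int K(\cdot,x)\,\mathrm d\mathbb P(x),\qquad \operatorname{MMD}_K(\mathbb P,\mathbb Q)=\|\mu_K(\mathbb P)-\mu_K(\mathbb Q)\|_{\mathcal H_K}.$$
Vector-valued integrals are Bochner integrals. The kernel is *characteristic* if $\mu_K$ is injective on $\mathcal P_1(K;\mathcal X)$.

**Hilbert–Schmidt independence criterion:** Let $\mathcal X=\times_{i=1}^d\mathcal X_i$ and $K(x,y)=\prod_{i=1}^dK_i(x_i,y_i)$, where $K_i$ is a kernel on $\mathcal X_i$. Write $\mathbb P|_i$ for the $i$-th marginal of $\mathbb P$. The centered cross-covariance operator and HSIC are
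$$C_K(\mathbb P)=\mu_K(\mathbb P)-\mu_K\big(\otimes_{i=1}^d\mathbb P|_i\big),\qquad \operatorname{HSIC}_K(\mathbb P)=\|C_K(\mathbb P)\|_{\mathcal H_K}.$$
Statements about them refer to those $\mathbb P\in\mathcal P_1(K;\mathcal X)$ for which both embeddings exist. Our proofs only use finite mixtures of Dirac measures, for which they always do. The kernel is *$\mathcal I$-characteristic* if $\operatorname{HSIC}_K(\mathbb P)$ vanishes exactly when $\mathbb P=\otimes_{i=1}^d\mathbb P|_i$.

**Kernel Stein discrepancy:** A target $\mathbb P_0$ comes with a measurable map $\Psi_{\mathbb P_0}$ from $\mathcal X$ to a Hilbert space $\mathcal H$ such that $\mathbb E_{\mathbb P_0}[\Psi_{\mathbb P_0}(X)]=0$. Its Stein kernel is $K_{\mathbb P_0}(x,y)=\langle\Psi_{\mathbb P_0}(x),\Psi_{\mathbb P_0}(y)\rangle_{\mathcal H}$. The set of such targets with $\mathcal H_{K_{\mathbb P_0}}$ separable is $\mathcal T$. For $\mathbb P_0\in\mathcal T$ and $\mathbb P\in\mathcal P_1(K_{\mathbb P_0};\mathcal X)$,
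$$\operatorname{KSD}(\mathbb P_0,\mathbb P)=\big\|\mathbb E_{\mathbb P}[\Psi_{\mathbb P_0}(X)]\big\|_{\mathcal H}.$$
The Stein kernel is *characteristic with regard to $\mathbb P_0$* if this quantity vanishes only at $\mathbb P=\mathbb P_0$.

## 3. Results

A two-point lower bound needs two distributions that $n$ observations cannot reliably distinguish, but at which the functional differs by order $n^{-1/2}$. We do not have to exhibit such a pair. Any two distributions are joined by a chain of $O(\sqrt n)$ mixtures whose neighbours are hard to distinguish. If the functional changes by $\Delta$ along the chain, then it changes by at least order $\Delta/\sqrt n$ across some link.

**Lemma 1 (Lower bound on a segment).** *Let $\mathbb Q_0,\mathbb Q_1$ be probability measures on a measurable space. Let $F$ be any map from $[\mathbb Q_0,\mathbb Q_1]$ to a normed space, and put $\Delta=\|F(\mathbb Q_1)-F(\mathbb Q_0)\|$. For every $n\ge1$ and every estimator $\hat F_n$, there is $\mathbb P\in[\mathbb Q_0,\mathbb Q_1]$ such that*
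$$\mathbb P^n\Big(\|F(\mathbb P)-\hat F_n\|\ge\frac{\Delta}{12\sqrt n}\Big)\ge\frac14 .$$

Each result below follows by choosing two endpoints with $\Delta>0$.

Our assumptions on the kernels are those of CKS (Assumptions 1, 6 and 10). CKS also require, on $\mathcal X$ or on each $\mathcal X_i$, a bounded continuous function that is not almost surely constant under a suitable measure. A non-empty level set of such a function is a Borel set different from the whole space. Their requirement therefore implies non-triviality, which is all we assume. Our bounds hold for all sample sizes, so they imply the $\liminf$ statements of CKS.

### 3.1 Maximum Mean Discrepancy

**Assumption 2.** The kernel $K$ is characteristic and $\mathcal X$ is non-trivial.

**Theorem 3 (MMD; cf. CKS, Theorem 3).** *Under Assumption 2, there is $B>0$ such that, for all $n,m\ge1$,*
$$\inf_{\hat F_{n,m}}\ \sup_{\mathbb P,\mathbb Q\in\mathcal P_1(K;\mathcal X)}(\mathbb P^n\otimes\mathbb Q^m)\Big(\big|\operatorname{MMD}_K(\mathbb P,\mathbb Q)-\hat F_{n,m}\big|\ge B\big(n^{-1/2}+m^{-1/2}\big)\Big)\ge\frac14 .$$

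**Corollary 4 (Mean embedding; cf. CKS, Corollary 4).** *Under Assumption 2, there is $B>0$ such that, for all $n\ge1$,*
$$\inf_{\hat F_n}\ \sup_{\mathbb P\in\mathcal P_1(K;\mathcal X)}\mathbb P^n\Big(\|\mu_K(\mathbb P)-\hat F_n\|_{\mathcal H_K}\ge Bn^{-1/2}\Big)\ge\frac14 .$$

**Remark 5.**

- **The constant.** Both results hold with $B=\|K(\cdot,x)-K(\cdot,y)\|_{\mathcal H_K}/24$, for any $x,y$ with $\delta_x\neq\delta_y$.
- **Unbounded kernels.** If $K$ is unbounded, this constant can be made arbitrarily large, so both results hold for *every* $B>0$. A uniform upper bound then requires a smaller class than $\mathcal P_1(K;\mathcal X)$.

### 3.2 Hilbert–Schmidt Independence Criterion

**Assumption 6.** There are $d\ge2$ components, the product kernel $K$ is $\mathcal I$-characteristic, and every $\mathcal X_i$ is non-trivial.

**Theorem 7 (HSIC; cf. CKS, Theorem 7).** *Under Assumption 6, there is $B>0$ such that, for all $n\ge1$,*
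$$\inf_{\hat F_n}\ \sup_{\mathbb P\in\mathcal P_1(K;\mathcal X)}\mathbb P^n\Big(\big|\operatorname{HSIC}_K(\mathbb P)-\hat F_n\big|\ge Bn^{-1/2}\Big)\ge\frac14 .$$

**Corollary 8 (Cross-covariance operator; cf. CKS, Corollary 8).** *Under Assumption 6, there is $B>0$ such that, for all $n\ge1$,*
$$\inf_{\hat F_n}\ \sup_{\mathbb P\in\mathcal P_1(K;\mathcal X)}\mathbb P^n\Big(\|C_K(\mathbb P)-\hat F_n\|_{\mathcal H_K}\ge Bn^{-1/2}\Big)\ge\frac14 .$$

**Remark 9.**

- **Number of components.** The condition $d\ge2$ is implicit in CKS, whose Lemma B.9 needs it. For $d=1$ both functionals are identically zero, and no lower bound can hold.
- **Comparison with the earlier proof.** CKS design their perturbation to preserve all marginals, which lets them evaluate the non-linear functional $C_K$. Lemma 1 asks nothing of $F$ between the endpoints, so here the marginals may vary freely.

### 3.3 Kernel Stein Discrepancy

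**Assumption 10.** There is $\mathbb P_0\in\mathcal T$ such that $K_{\mathbb P_0}$ is characteristic with regard to $\mathbb P_0$, and $\mathcal X$ is non-trivial.

**Theorem 11 (KSD; cf. CKS, Theorem 11).** *For $\mathbb P_0$ as in Assumption 10, there is $B>0$ such that, for all $n\ge1$,*
$$\inf_{\hat F_n}\ \sup_{\mathbb P\in\mathcal P_1(K_{\mathbb P_0};\mathcal X)}\mathbb P^n\Big(\big|\operatorname{KSD}(\mathbb P_0,\mathbb P)-\hat F_n\big|\ge Bn^{-1/2}\Big)\ge\frac14 .$$

**Remark 12.**

- **Supremum over targets.** The statement in CKS has a further supremum over $\mathbb P_0\in\mathcal T$ inside the infimum. This can only increase the left-hand side.
- **Sharper constants.** For the Langevin–Stein KSD on Euclidean domains, Gogolashvili (2026) determines how the minimax risk over a moment class depends on the target and the kernel. We do not recover that finer result.

## Appendix A. Proofs

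### A.1 Proof of Lemma 1

Parametrize the segment by $\mathbb S_\theta=\cos^2(\theta)\,\mathbb Q_0+\sin^2(\theta)\,\mathbb Q_1$, with $\theta\in[0,\pi/2]$. Put $r=\Delta/(12\sqrt n)$ and $N=\lceil5\sqrt n\,\rceil\le6\sqrt n$. For $k=0,\dots,N$, let
$$\theta_k=\frac{k\pi}{2N},\qquad A_k=\big\{\|F(\mathbb S_{\theta_k})-\hat F_n\|<r\big\}.$$

Suppose the claim fails, so that $\mathbb S_{\theta_k}^n(A_k)>3/4$ for all $k$. Then, for $k\in[N]$,
$$\sqrt{\mathbb S^n_{\theta_k}(A_{k-1})}\ \overset{(a)}{\ge}\ \sqrt{\mathbb S^n_{\theta_{k-1}}(A_{k-1})}-\frac{\pi\sqrt n}{2N}\ \overset{(b)}{>}\ \frac{\sqrt3}{2}-\frac{\pi}{10}\ >\ \frac12,$$
where (a) is Lemma B.1, and (b) uses the supposition and $N\ge5\sqrt n$.

Hence $\mathbb S^n_{\theta_k}(A_{k-1})+\mathbb S^n_{\theta_k}(A_k)>\frac14+\frac34=1$, so $A_{k-1}$ and $A_k$ have a common point. The value of $\hat F_n$ at that point is at distance less than $r$ from both $F(\mathbb S_{\theta_{k-1}})$ and $F(\mathbb S_{\theta_k})$. The triangle inequality now gives
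$$\Delta\le\sum_{k=1}^N\big\|F(\mathbb S_{\theta_k})-F(\mathbb S_{\theta_{k-1}})\big\|<2Nr\le\Delta,$$
a contradiction. ∎

### A.2 Proof of Theorem 3 and Corollary 4

Choose $x,y$ with $\delta_x\ne\delta_y$. Then $[\delta_x,\delta_y]\subseteq\mathcal P_1(K;\mathcal X)$, and $\Delta=\operatorname{MMD}_K(\delta_y,\delta_x)>0$ because $K$ is characteristic. Lemma 1 with $F=\mu_K$ proves the corollary, with $B=\Delta/12$.

For the theorem, assume $n\le m$ by symmetry and take $\mathbb Q=\delta_x$. The law of $\hat F_{n,m}$ under $\mathbb P^n\otimes\delta_x^m$ is the law of $\hat F_n=\hat F_{n,m}(\,\cdot\,,x,\dots,x)$ under $\mathbb P^n$. Apply Lemma 1 to this estimator and to $F=\operatorname{MMD}_K(\cdot,\delta_x)$, whose endpoint values are $0$ and $\Delta$. Since
$$\frac{\Delta}{12\sqrt n}\ge\frac{\Delta}{24}\big(n^{-1/2}+m^{-1/2}\big),$$
the theorem holds with $B=\Delta/24$. ∎

### A.3 Proof of Theorem 7 and Corollary 8

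For each $i\in[d]$, choose a Borel set $U_i\subseteq\mathcal X_i$ and points $x_i\in U_i$, $y_i\in\mathcal X_i\setminus U_i$. With $x=(x_i)_{i=1}^d$ and $y=(y_i)_{i=1}^d$, let
$$\mathbb Q_0=\delta_x,\qquad\mathbb Q_1=\tfrac12(\delta_x+\delta_y).$$

The measure $\mathbb Q_0$ is the product of its marginals, so $C_K(\mathbb Q_0)=0$. The measure $\mathbb Q_1$ is not: it gives $\times_{i=1}^dU_i$ mass $1/2$, while the product of its marginals gives this set mass $2^{-d}<1/2$. Since $K$ is $\mathcal I$-characteristic, $\Delta=\operatorname{HSIC}_K(\mathbb Q_1)=\|C_K(\mathbb Q_1)\|_{\mathcal H_K}>0$.

Lemma 1 on $[\mathbb Q_0,\mathbb Q_1]\subseteq\mathcal P_1(K;\mathcal X)$, applied to $F=\operatorname{HSIC}_K$ and to $F=C_K$, gives both statements with $B=\Delta/12$. ∎

### A.4 Proof of Theorem 11

The Bochner integral $\mathbb E_{\mathbb P_0}[\Psi_{\mathbb P_0}(X)]$ exists and $\|\Psi_{\mathbb P_0}(x)\|_{\mathcal H}=\sqrt{K_{\mathbb P_0}(x,x)}$, so $\mathbb P_0\in\mathcal P_1(K_{\mathbb P_0};\mathcal X)$. There are two distinct Dirac measures on $\mathcal X$, so some $\delta_x$ differs from $\mathbb P_0$. By Assumption 10, $\Delta=\operatorname{KSD}(\mathbb P_0,\delta_x)>0$, whereas $\operatorname{KSD}(\mathbb P_0,\mathbb P_0)=0$.

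Lemma 1 on $[\mathbb P_0,\delta_x]\subseteq\mathcal P_1(K_{\mathbb P_0};\mathcal X)$, applied to $F=\operatorname{KSD}(\mathbb P_0,\cdot)$, gives the statement with $B=\Delta/12$. ∎

## Appendix B. Auxiliary Result

The following is a form of the standard Hellinger bound for product measures (see Tsybakov, 2009, Section 2.4). We prove it directly.

**Lemma B.1 (Nearby mixtures).** *Let $\mathbb S_\theta$ be as in Section A.1. For every measurable $A\subseteq\mathcal X^n$ and all $\theta,\eta\in[0,\pi/2]$,*
$$\Big|\sqrt{\mathbb S_\theta^n(A)}-\sqrt{\mathbb S_\eta^n(A)}\Big|\le\sqrt n\,|\theta-\eta| .$$

*Proof.* For $z\in\{0,1\}^n$ with $|z|$ ones, put $u_\theta(z)=(\cos\theta)^{n-|z|}(\sin\theta)^{|z|}$. By the binomial theorem, the vectors $u_\theta\in\mathbb R^{2^n}$ satisfy
$$\langle u_\theta,u_\eta\rangle=(\cos\theta\cos\eta+\sin\theta\sin\eta)^n=\cos^n(\theta-\eta).$$
In particular, they have unit length. Expanding the product measure gives
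$$\mathbb S_\theta^n(A)=\sum_{z\in\{0,1\}^n}u_\theta(z)^2\,(\mathbb Q_{z_1}\otimes\dots\otimes\mathbb Q_{z_n})(A)=\|Du_\theta\|_2^2,$$
where $D$ is the diagonal matrix with entries $\sqrt{(\mathbb Q_{z_1}\otimes\dots\otimes\mathbb Q_{z_n})(A)}\in[0,1]$. Therefore
$$\Big(\sqrt{\mathbb S_\theta^n(A)}-\sqrt{\mathbb S_\eta^n(A)}\Big)^2\overset{(a)}{\le}\|u_\theta-u_\eta\|_2^2=2\big(1-\cos^n(\theta-\eta)\big)\overset{(b)}{\le}n(\theta-\eta)^2 .$$
Step (a) uses the reverse triangle inequality and the fact that $D$ does not increase norms. Step (b) uses $1-c^n\le n(1-c)$ for $c\in[0,1]$, followed by $1-\cos t\le t^2/2$. ∎
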